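\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\sfc}{\mathsf{c}}
\begin{document}
\title{The Delay--Redundancy Trade-off in Private Variable-Length Coding of Conditionally I.I.D.\ Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential compression under perfect privacy is considered. An encoder receives demanded files that are i.i.d.\ given a private attribute $X$, with all alphabets finite. It shares a key with the user. Its messages, including their lengths and timing, must be independent of $X$, and each file must be decoded within $D$ time slots. We determine how the optimal long-run rate approaches $\max_x H(Y|X=x)$ as $D$ grows. Let $k$ be the first order at which two entropy-maximizing values of $X$ have different moments of self-information. If there is no such order, as when the maximizer is unique, the redundancy is at most exponentially small in $D$. Otherwise, put $\nu=(k-2)2^{k-2}+1$. The optimal redundancy is then: i.~$D^{-\nu+o(1)}$ for keys of zero rate; ii.~$D^{-(2\nu-1)+o(1)}$ for unrestricted keys, which the user may also use to parse the messages. A single key of size $|\cX|$ attains the first exponent, and $O(D^{-1}\log D)$ key bits per file attain the second. We also give an application to cache-aided networks.
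\end{abstract}

\section{Introduction}
A user demands files from a database, one in each time slot. The files are correlated with a private attribute $X$ known to the encoder. They are delivered over a public link with the help of a shared key, and everything visible on the link must be independent of $X$. The encoder sees a file only after it has been demanded.

This problem was posed by Zamani, Oechtering, G\"und\"uz and Skoglund \cite{seq}. Their code hides $X$ with a one-time pad and encodes each demand by functional representation. Their converse is the largest conditional entropy of the demanded files given $X=x$. That converse also holds for an encoder that sees all the demands at once, so it does not measure the cost of working sequentially. To measure this cost we allow a decoding delay of $D$ slots. The model of \cite{seq} corresponds to $D=0$, and the offline problem to $D=\infty$. We ask how fast the excess length per file vanishes as $D$ grows.

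Perfect secrecy goes back to Shannon \cite{shannon}. Compression that hides only a correlated attribute is developed in \cite{sbd}, and secrecy measures for compression are compared in \cite{persp}. Improved bounds and cache-aided versions appear in \cite{zero,cache,mec}; the last of these uses minimum entropy couplings. These works do not treat delay. Without privacy, the redundancy of a memoryless source can decay exponentially in the delay \cite{smfz}. Fluctuations of self-information are known to obstruct conversions between sources of equal entropy. In \cite{hp}, its variance is shown to be an invariant of finitary codes with short coding lengths, and sources with matching higher moments are used to build shorter codes. In \cite{kh}, the variance governs the second-order rates of block conversion through a limited storage.

In this paper we answer the question for files that are i.i.d.\ given $X$, on finite alphabets. The redundancy is exponentially small unless two values of $X$ attain the largest entropy with different laws of self-information. When they do, it is polynomial, and we find its exact exponent. The exponent depends only on the first order $k$ at which the moments of these laws differ, and it grows exponentially with $k$:
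\begin{center}
\begin{tabular}{l|cccc}
$k$ & 2 & 3 & 4 & 5\\ \hline
Code of \cite{seq} on blocks (at most) & $1/2$ & $1$ & $3/2$ & $2$\\
Optimum, key of zero rate & 1 & 3 & 9 & 25\\
Optimum, unrestricted key & 1 & 5 & 17 & 49
\end{tabular}
\end{center}
Thus the key of size $|\cX|$ used in \cite{seq} gives the best exponent among all keys of zero rate. For finite $k\ge3$, a small positive key rate gives a strictly better one.

Our main tool is a coupling of the self-information of the files with a length schedule whose law does not depend on $X$. It is a strong approximation in the tradition of \cite{cr,kmt}. Here it must be causal in one direction and causal up to a short lag in the other, a constraint close to bicausal transport \cite{causal}. To turn it into a code we use homophonic substitution \cite{homo}, bits-back coding \cite{bb}, and a carry technique similar to that of \cite{dpt}.

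\section{System Model and Problem Formulation}
We write $\log$ for the base-2 logarithm. Let $X$ have full support on a finite set $\cX$. Given $X=x$, the files are i.i.d.\ with law $P_x$ on a finite set $\cY$. The user demands $K$ distinct files. Their joint law is the same for every demand vector, so we write $Y_t$ for the file demanded in slot $t$, and $Y^t=(Y_1,\dots,Y_t)$. The key $W$ is uniform on $T$ values and independent of $X$ and the files.

In slot $t$ the encoder produces a binary string $\cC_t$ from $(X,W,Y^t)$ and private randomness. A \emph{private code with delay $D$} satisfies the following conditions.
\begin{enumerate}
\item $\cC_t$ belongs to a prefix-free set determined by $(W,\cC^{t-1})$. This set may consist of the empty string alone, in which case the slot is silent.
\item $Y^{t-D}$ is a function of $(W,\cC^t)$ for $D<t\le K$, and $Y^K$ is a function of $(W,\cC^K)$.
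\item $I(X;\cC_1,\dots,\cC_K)=0$.
\end{enumerate}
Let $\ell(\cdot)$ denote total length, and let $\mathbb{L}(K,D,T)$ be the infimum of $\E\,\ell(\cC^K)$ over these codes. Put $H=\max_xH(P_x)$ and assume $H>0$. The redundancy with an unrestricted key is
\begin{align}
\rho_\infty(D)=\inf_{(T_K)}\ \limsup_{K\to\infty}\frac{\mathbb{L}(K,D,T_K)}{K}-H .
\end{align}
The redundancy $\rho_0(D)$ is defined in the same way under the restriction $\log T_K=o(K)$.

Let $\cX^*=\{x:H(P_x)=H\}$, and let $\imath_x(y)=-\log P_x(y)$, extended additively to sequences. Let $k$ be the least positive integer for which
\begin{align}
\sum_{y:P_x(y)>0}P_x(y)\,\imath_x(y)^k
\end{align}
is not constant on $\cX^*$, and let $k=\infty$ if there is none. Then $k\ge2$, and $k=\infty$ exactly when the self-information has the same law for all $x\in\cX^*$. For finite $k$ we set
\begin{align}
\nu=(k-2)2^{k-2}+1 .
\end{align}
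The symbols $c,C$ denote positive constants that may change from line to line. They never depend on $K$, $D$ or a block length.

\begin{remark}
The adversary sees the boundaries of the messages, so timing must be private too. Condition 1 prevents timing from carrying information to the user free of charge. After a shift of time, the model also describes immediate decoding of demands that are announced $D$ slots ahead.
\end{remark}

\begin{remark}
In \cite{seq} the prefix condition does not involve the key, and the length bound is required for every key value. Our converses hold for the wider class above. Our codes with $T=|\cX|$ meet both stricter requirements, while our code with a long key uses the wider definition.
\end{remark}

\section{Main Results}
We first bound the redundancies from above and then prove converses with the same exponents. The Functional Representation Lemma will be used to restart the encoder.

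\begin{lemma}[{\cite[Lemma 1]{sbd}}]\label{frl}
For random variables $X,S$ on finite alphabets $\cX,\mathcal S$, there is a random variable $U$ with at most $|\cX|(|\mathcal S|-1)+1$ values such that $I(U;X)=0$ and $H(S|U,X)=0$.
\end{lemma}

The next lemma supplies the length schedule. It is proved in Appendix B.

\begin{lemma}\label{coup}
Let $k<\infty$, $0<\epsilon<1/10$ and $A\ge1$. For all large $n$ there is a law $\zeta$ on at most $n^{A+1}$ points of $[-n^{1/2+\epsilon},n^{1/2+\epsilon}]$ with the following property. Let $x\in\cX^*$ and $N\le n^A$. Let $\bY_1,\dots,\bY_N$ be independent blocks with law $P_x^n$, and put $\xi_i=\imath_x(\bY_i)-nH$. Then there are $Z_1,\dots,Z_N$ such that:
\begin{enumerate}
\item[(a)] $Z_i$ is a function of $\xi^i$ and of randomness independent of the blocks;
\item[(b)] $Z_i$ has law $\zeta$ and is independent of $(\bY^{i-2},Z^{i-1})$;
\item[(c)] with probability at least $1-n^{-A}$,
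\[
\max_{i\le N}\Big|\sum_{l\le i}(Z_l-\xi_l)\Big|\le n^{\epsilon}\sqrt{n+Nn^{2-\nu}} .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{ach}
For the conditionally i.i.d.\ files of Section II, the following hold as $D\to\infty$.
\begin{enumerate}
\item[(i)] If $k=\infty$, then $\rho_0(D)\le2^{-cD}$.
\item[(ii)] If $k<\infty$, then $\rho_0(D)\le D^{-\nu+o(1)}$.
\item[(iii)] If $k<\infty$, then $\rho_\infty(D)\le D^{-(2\nu-1)+o(1)}$.
\end{enumerate}
The bounds (i) and (ii) are attained with $T=|\cX|$, and (iii) with $O(D^{-1}\log D)$ key bits per slot.
\end{theorem}

\begin{proof}[Sketch of proof]
Appendix A contains the full argument. For (ii), the encoder pads $X$ with the key and then works in rounds of $g\approx D/3$ slots. In round $i$ it sends about $gH+Z_i$ bits. By (a) it can compute this length in time. By (b) the message can disclose the type of the previous block and still look like fair bits. By (c) the unsent information stays within a small multiple of $D$ for about $D^{\nu}$ rounds. A restart then costs $O(D)$ bits. For (iii), the key hides the types, which lets us apply Lemma~\ref{coup} to blocks of length about $D^2$. Rare failures are made equally likely under all values of $X$, so privacy is exact.
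\end{proof}

We turn to the converse. Fix $D\ge4$ and a sequence of codes with $\limsup_K\E\,\ell(\cC^K)/K=H+\rho<\infty$. Group the slots into $N=\lfloor K/n\rfloor$ rounds of $n\ge4$ slots, with files $\bY_i$ and messages $\bC_i$. Write $\PP_x,\E_x$ for conditioning on $X=x$. For $x\in\cX^*$ define
\begin{align*}
\xi_i&=\frac{\imath_x(\bY_i)-nH}{\sqrt n},&
v_i&=\frac{-\log\PP_x(\bY^i|W,\bC^i)}{\sqrt n},\\
z_i&=\frac{\ell(\bC_i)-nH}{\sqrt n},&
\omega_i&=z_i+v_i-v_{i-1}-\xi_i,
\end{align*}
with $\xi_0=v_0=\omega_0=0$. Here $v_i$ is the information not yet sent, and $\omega_i$ is the length wasted in round $i$. Given $(W,\bC^i)$, the sequence $\bY^i$ has at most $|\cY|^D$ values. Hence, conditionally on $(W,\bC^i)$,
\begin{equation}\label{list}
\begin{gathered}
\E_x[\sqrt n\,v_i]\le D\log|\cY|,\\
\PP_x(\sqrt n\,v_i>D\log|\cY|+u)\le2^{-u}.
\end{gathered}
\end{equation}

Let $\bar\E U=\frac1N\sum_{i=1}^N\E U_i$ and $\|U\|_p=(\bar\E|U|^p)^{1/p}$. Call $U$ \emph{tame} if each absolute moment of $U_i$ is bounded independently of $i,K,D$. Tameness is preserved by sums, products and conditional expectations, and $\xi$ is tame. The function $h(u)=u^2/(1+|u|)$ is convex and satisfies $h(u+u')\le2h(u)+2h(u')$. H\"older's inequality gives
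\begin{align}\label{holder}
\|U\|_{3/2}\le C\big(\bar\E h(U)\big)^{1/2}\quad\text{for tame }U .
\end{align}
Until the end of the proof of Theorem~\ref{conv}, $o(1)$ refers to $K\to\infty$, and power series in $s$ are taken modulo $s^{k+1}$.

\begin{lemma}\label{waste}
For $x\in\cX^*$ we have $\E_x[\omega_i|W,\bC^{i-1}]\ge0$ and
\[
\tfrac13\,\bar\E_xh(\omega)\le\bar\E_x\omega\le\sqrt n\,\rho+o(1).
\]
\end{lemma}
\begin{proof}
Condition on $(X,W,\bC^{i-1})$, and let $p$ be the joint law of $y=\bY^i$ and $\sfc=\bC_i$. The block $\bY_i$ is independent of the past, so $2^{-\sqrt n\omega_i}=2^{-\ell(\sfc)}p(y|\sfc)/p(y)$. By Kraft's inequality its mean is
\[
\sum_{\sfc}2^{-\ell(\sfc)}\sum_yp(\sfc|y)p(y|\sfc)\le1 .
\]
Now use $e^{-u}-1+u\ge h(u)/3$ at $u=\omega_i\sqrt n\ln2$, together with $h(tu)\ge th(u)$ for $t\ge1$. It follows that the conditional mean of $\omega_i$ is at least that of $h(\omega_i)/3$. For the upper bound, sum the $\omega_i$, apply \eqref{list}, and note that privacy makes $\E_x\ell(\cC^K)$ independent of $x$.
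\end{proof}

The following lemma accounts for the size of the exponents. A mismatch at order $k$ forces fluctuations at each lower order in turn, and each step down squares their size.

\begin{lemma}\label{sq}
Let $G_i^0,G_i^1$ be power series with constant term $1$ and tame coefficients, adapted to a filtration $(\cF_i)$. Suppose that
\[
\ln G_i^1-\ln G_i^0=\sum_{j=1}^k\delta_{i,j}s^j-\eta s^k ,
\]
where $\eta$ is deterministic and $\delta_{i,j}=r_{i,j}-r_{i-1,j}$ for $j\ge2$, with $r$ tame and adapted. Suppose that $\delta_{i,1}$ and the coefficients of $\E[G_i^x|\cF_{i-1}]-1$, $x=0,1$, have $\|\cdot\|_{5/4}$ at most $a$, where $a\ge1/N$. Then $|\eta|^{2^{k-2}}\le Ca$.
\end{lemma}
\begin{proof}
Tameness bounds $\eta$, so assume $a\le1$. Expand $G^1-G^0=G^0(\exp(\ln G^1-\ln G^0)-1)$. Its $j$th coefficient is
\[
\delta_{i,j}-\eta 1_{\{j=k\}}+\sum_{l<j}\delta_{i,l}\Gamma_{i,j,l}
\]
with $\Gamma$ tame. For any tame $\cF_{i-1}$-measurable $B_i$, H\"older's inequality therefore gives
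\begin{align}\label{step}
\big|\bar\E\,B_i(\delta_{i,j}-\eta1_{\{j=k\}})\big|\le C\Big(a+\sum_{l<j}\|\delta_{\cdot,l}\|_{5/4}\Big).
\end{align}
For $2\le j<k$, average the identity
\begin{align}\label{tel}
(r_{i,j}-r_{i-1,j})^2=r_{i,j}^2-r_{i-1,j}^2-2r_{i-1,j}(r_{i,j}-r_{i-1,j})
\end{align}
and apply \eqref{step} with $B_i=r_{i-1,j}$. This bounds $\|\delta_{\cdot,j}\|_2^2$ by the right side of \eqref{step}. By induction, $\|\delta_{\cdot,j}\|_{5/4}\le Ca^{2^{1-j}}$ for $j<k$. Finally take $j=k$ and $B_i=1$ in \eqref{step}, and use $|\bar\E\delta_{i,k}|\le C/N$.
\end{proof}

\begin{theorem}\label{conv}
For the conditionally i.i.d.\ files of Section II and $D\ge4$, we have $\rho_0(D)\ge\rho_\infty(D)\ge0$. If $k<\infty$, then
\begin{align}
\rho_0(D)\ge cD^{-\nu},\qquad \rho_\infty(D)\ge cD^{-(2\nu-1)} .
\end{align}
\end{theorem}
\begin{proof}
Lemma~\ref{waste} gives $\rho\ge0$. For $k<\infty$, label by $0,1$ two elements of $\cX^*$ whose $k$th moments differ. With $M_x=\E_xe^{s\xi_1}$ we have $\ln M_1-\ln M_0=\eta s^k$, where $|\eta|=cn^{1-k/2}$. We apply Lemma~\ref{sq} with $a=C\sqrt{D\rho}+o(1)$, taking $n=D^2$ for an arbitrary key and $n=D$ for a key of zero rate. This yields
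\[
D\rho\ge c|\eta|^{2^{k-1}}\ge cn^{1-\nu},
\]
which is the claim in both cases. It remains to check the hypotheses of the lemma.

\emph{Arbitrary key, $n=D^2$.} Let $\cF_i=\sigma(\bC^i)$. By privacy, $\PP_0$ and $\PP_1$ agree on this filtration. By \eqref{list}, $v$ is tame. Hence so are
\begin{align*}
\tilde z_i&=\E_0[\xi_i+v_{i-1}-v_i|\cF_i],\\
\tilde\omega_i&=\tilde z_i+v_i-v_{i-1}-\xi_i=\omega_i-\E_0[\omega_i|\cF_i],
\end{align*}
under either measure. Lemma~\ref{waste}, Jensen's inequality and \eqref{holder} give $\|\tilde\omega\|_{3/2}\le C\sqrt{D\rho}+o(1)$. Put
\[
\phi_i^x=\E_x[e^{sv_i}|\cF_i],\qquad G_i^x=\frac{e^{s\tilde z_i}\phi_i^x}{\phi_{i-1}^xM_x},
\]
and let $r_{i,j}$ be the coefficients of $\ln\phi_i^1-\ln\phi_i^0$. Since $\xi_i$ is independent of the past,
\[
\E[G_i^x|\cF_{i-1}]-1=\E_x\Big[\frac{(e^{s\tilde\omega_i}-1)e^{s(v_{i-1}+\xi_i)}}{\phi_{i-1}^xM_x}\Big|\cF_{i-1}\Big].
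\]
Each coefficient inside the expectation is $\tilde\omega_i$ times a tame variable, so it has the required norm. Next, $\delta_{i,1}=r_{i,1}-r_{i-1,1}$ with $|r_{i,1}|\le\log|\cY|$, and
\[
\E[\delta_{i,1}|\cF_{i-1}]=\E_1[\omega_i|\cF_{i-1}]-\E_0[\omega_i|\cF_{i-1}].
\]
Both terms on the right are nonnegative. Thus \eqref{tel} and Lemma~\ref{waste} give $\|\delta_{\cdot,1}\|_2^2\le CD\rho+o(1)$.

\emph{Key of zero rate, $n=D$.} By privacy we can construct $(W^0,W^1,\cC^K)$ so that $(W^x,\cC^K)$ has its law under $\PP_x$ for $x=0,1$. Let $\cF_i^x=\sigma(W^x,\bC^i)$ and $\cF_i=\sigma(W^0,W^1,\bC^i)$. The chain rule gives
\[
\sum_iI(W^{1-x};\bC_i|W^x,\bC^{i-1})\le\log T=o(N).
\]
Suppose that $U_i$ is $\cF_i^x$-measurable and bounded by a function of $D$ alone. Pinsker's inequality then gives
\begin{align}\label{pins}
\big\|\E[U_i|\cF_{i-1}]-\E[U_i|\cF_{i-1}^x]\big\|_2=o(1).
\end{align}

Under $\PP_x$, the deadline makes $\xi_{i-1},v_{i-1},\omega_{i-1}$ functions of $(W,\bC^i)$. We regard all such functions as $\cF_i^x$-measurable variables and mark them with a superscript $x$. Put
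\[
\phi_i^x=\E_x[e^{s\xi_i}|W,\bC^i],\qquad G_i^x=\frac{e^{s\xi_{i-1}^x}\phi_i^x}{\phi_{i-1}^xM_x},
\]
and for $j\ge2$ let $r_{i,j}$ be the coefficients of $\ln\phi_i^1-\ln\phi_i^0$. All these coefficients are tame and bounded by functions of $D$. Also $\E[G_i^x|\cF_{i-1}^x]=1$ exactly. By \eqref{pins}, only the hypothesis on $\delta_{i,1}$ remains.

Let $\hat v_i^x,\hat\omega_i^x$ be the conditional means of $v_i,\omega_i$ given $(W,\bC^i)$, and let $G^x_{i,1}$ be the linear coefficient of $G_i^x$. The definitions of $\omega_i$ and $\omega_{i-1}$ give
\begin{gather*}
\hat v_i^x-\hat v_{i-1}^x=G_{i,1}^x-z_i+\Omega_i^x,\\
\Omega_i^x=\omega_{i-1}^x-\hat\omega_{i-1}^x+\hat\omega_i^x .
\end{gather*}
By Lemma~\ref{waste}, both $\bar\E h(\Omega^x)$ and $\|\E[\Omega_i^x|\cF_{i-1}^x]\|_1$ are at most $C\sqrt D\rho+o(1)$. The second bound also holds with $\cF_{i-1}$ in place of $\cF_{i-1}^x$. Indeed, clipping $\Omega_i^x$ to $[-1,1]$ changes it by at most $h(\Omega_i^x)$, and \eqref{pins} applies to the clipped variable.

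Now put $r_{i,1}=\hat v_i^1-\hat v_i^0$. Then $|r_{i,1}|\le C\sqrt D$ by \eqref{list}, and
\[
r_{i,1}-r_{i-1,1}=\delta_{i,1}+\Omega_i^1-\Omega_i^0 .
\]
Since $\|\E[\delta_{i,1}|\cF_{i-1}]\|_1=o(1)$, identity \eqref{tel} bounds the mean square of this increment by $CD\rho+o(1)$. Hence $\bar\E h(\delta_{\cdot,1})\le CD\rho+o(1)$, and \eqref{holder} completes the proof.
\end{proof}

Theorems \ref{ach} and \ref{conv} identify both exponents. The next example shows that every order $k\ge2$ occurs.

\begin{example}
We use the binomial family underlying \cite[Sec.~5]{hp}. Let $X\in\{0,1\}$. For each $0\le j\le k$ with $j\equiv x\pmod2$, let $P_x$ have $\binom kj2^j$ letters of probability $2^{1-k-j}$. The $l$th moments of self-information differ by
\[
2^{1-k}\sum_{j=0}^k(-1)^j\binom kj(k-1+j)^l,
\]
which vanishes for $l<k$ but not for $l=k$. For $k=3$, the law $P_0$ has one letter of probability $1/4$ and twelve of probability $1/16$. The law $P_1$ has six letters of probability $1/8$ and eight of probability $1/32$. Both laws are dyadic, so without privacy the redundancy is zero at zero delay. With privacy,
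\[
\rho_0(D)=D^{-3+o(1)},\qquad\rho_\infty(D)=D^{-5+o(1)} .
\]
\end{example}

\begin{remark}
Let $k<\infty$, and apply the construction of \cite{seq} to blocks of $g\le D+1$ files, with any functional representation $U$. Given the earlier messages, $U$ determines a block $\bY^{(x)}\sim P_x^g$ for each $x$, and $\imath_x(\bY^{(x)})\le-\log P_U(U)$. For the pair $0,1$ in the proof of Theorem~\ref{conv}, it follows that
\[
\E|\imath_0(\bY^{(0)})-\imath_1(\bY^{(1)})|\le2(H(U)-gH).
\]
At frequency $c/\sqrt g$, for small $c$, the characteristic functions of the two sums differ by order $g^{1-k/2}$. The left side is therefore at least $cg^{(3-k)/2}$. So this construction has redundancy at least $cD^{-(k-1)/2}$, even with minimum entropy couplings.
\end{remark}

\subsection{Application: Cache-aided networks with a limited buffer}
In the network of \cite[Sec.~III-A]{seq}, an encoder privately forwards the coded-caching response of \cite{man}. It has a small local buffer and a public cache of its past messages. Suppose that the file symbols are i.i.d.\ given $X$ and that the demands are distinct. Each response symbol is then a sum of a fixed number of file symbols, none of which is used twice. The response is thus a stream of the kind described in Section II, and we compute $k$ and $\nu$ from its conditional laws.

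\begin{corollary}
For such a stream with $k<\infty$, remove the deadlines and require only final lossless decoding. Let the encoder carry $B$ bits from one slot to the next, with free access to $X$, its past messages and an unrestricted key. The optimal redundancy for forwarding the stream is $B^{-(2\nu-1)+o(1)}$.
\end{corollary}
\begin{proof}
Fix $(X,W,\cC^t)$. Two values of $Y^t$ that are compatible with the same buffer content could be continued to the same complete transcript. Hence $Y^t$ has at most $2^B$ values, and \eqref{list} holds with $D=B$. The arbitrary-key converse uses the deadlines only through \eqref{list}. For achievability, the encoder for Theorem~\ref{ach}(iii) stores three blocks and one integer of $O(D)$ bits. It can recompute everything else from $(X,W,\cC^{t-1})$.
\end{proof}

\section*{Appendix A}
\subsection*{Proof of Theorem~\ref{ach}:}
Let $g=\lfloor D/3\rfloor$ be large. Fix $\beta>0$ such that $8\beta\le H$ and $8\beta\le H-H(P_x)$ for all $x\notin\cX^*$. An \emph{epoch} consists of $N$ rounds of $g$ slots. The encoder speaks in the last slot of each round. Let $\tau_i$ be the type of the $i$th block $\bY_i$, and let $|\tau_i|$ be the size of its type class. We first build encoders that may \emph{fail}, that is, stop without output, and then remove the failures.

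\emph{1) From types to files.} Fix $x\in\cX^*$. A \emph{schedule} is a randomized rule that reads $\tau_i$ in round $i$. It then either fails or outputs a string from a prefix-free set determined by its earlier outputs. Let $\Pi(\tau^i,\sfc^i)$ be the probability that it reads $\tau^i$ and outputs $\sfc^i$. Write $\imath_x(\tau^i)$ for the self-information of any blocks with these types.

\begin{lemma}\label{mach}
Suppose that, on the support of $\Pi$, $\sfc^i$ determines $\tau^{i-1}$ and
\begin{align}
\Pi(\tau^i,\sfc^i)&\le2^{-\ell(\sfc^i)},\label{s1}\\
|\imath_x(\tau^i)-\ell(\sfc^i)|&\le\beta g.\label{s2}
\end{align}
Then there is an encoder reading the blocks, with corresponding probabilities $\hat\Pi\le\Pi$, for which $\sfc^{i+2}$ determines $\bY_i$. Its failure probability exceeds that of the schedule by at most $N2^{-cg}$.
\end{lemma}
\begin{proof}
The encoder keeps an integer $U_i$ that is uniform on $\{0,\dots,L_i-1\}$ given $(\tau^i,\sfc^i)$. It draws $U_0$ privately, with $L_0=2^{\lceil2\beta g\rceil}$. In round $i$ it forms $U_{i-1}|\tau_i|+R_i$, where $R_i\in\{0,\dots,|\tau_i|-1\}$ is the rank of $\bY_i$ in its type class. This number is uniform on a range made of $L_{i-1}$ rows of length $|\tau_i|$.

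Let $\kappa(\sfc_i)$ be the schedule's conditional probability of $\sfc_i$ given $(\tau^i,\sfc^{i-1})$. Allot consecutive intervals of the range to the strings $\sfc_i$, with lengths
\[
L_i=\lfloor\kappa(\sfc_i)L_{i-1}|\tau_i|\rfloor,
\]
and discard every interval that meets more than one row. If the number lies in a remaining interval, output its string and let $U_i$ be the offset in the interval. Otherwise fail.

By induction, an allotted interval is reached with probability $L_i2^{-\imath_x(\tau^i)}/L_0\le\Pi(\tau^i,\sfc^i)$. Thus $\hat\Pi\le\Pi$, and \eqref{s1}--\eqref{s2} give $L_i\le L_02^{\beta g}$.

A failure in round $i$ has three possible causes. The deficit $1-\sum\kappa$ contributes at most the schedule's failure probability in that round. Rounding loses at most $2^{-\ell(\sfc^i)+\beta g}/L_0$ for each pair in the support of $\Pi$. Each $\sfc^i$ occurs with at most $(g+1)^{|\cY|}$ sequences $\tau^i$, so Kraft's inequality bounds the total by $(g+1)^{|\cY|}2^{-\beta g}$. Finally, fewer than $L_{i-1}$ intervals are discarded, which has conditional probability at most $2^{3\beta g+1}/|\tau_i|$. Since $\PP_x(\tau_i)/|\tau_i|=2^{-\imath_x(\tau_i)}$, discarding contributes at most
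\[
\PP_x\big(\imath_x(\bY_i)<gH/2\big)+(g+1)^{|\cY|}2^{3\beta g+1-gH/2}\le2^{-cg}.
\]

To decode, recover $\tau^{i+1}$ from $\sfc^{i+2}$. This identifies the intervals used in rounds $i$ and $i+1$. The row of the latter gives $U_i$, and the former together with $U_i$ gives $R_i$.
\end{proof}

\emph{2) Exact privacy.}
\begin{lemma}\label{exact}
Let $Q$ be the law of a process that runs for at most $N$ rounds. Suppose that, for each $x$, an encoder fails with probability at most $\delta$ and outputs each $\sfc^i$ with probability $Q_x(\sfc^i)\le Q(\sfc^i)$. Then random failures can be added so that the joint law of the outputs and the failure time does not depend on $x$. The failure probability becomes at most $N|\cX|\delta$.
\end{lemma}
\begin{proof}
Let $f_x=Q_x/Q\le1$ and $f=\min_xf_x$. Before sending $\sfc_i$, keep it with probability $f(\sfc^i)f_x(\sfc^{i-1})/f_x(\sfc^i)\le1$, and otherwise fail. The factors telescope, so $\sfc^i$ is sent with probability $Q(\sfc^i)\prod_{l\le i}f(\sfc^l)$ for every $x$. Set $f_x=0$ once the process $Q$ has stopped. The failure probability is
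\[
1-\E_Q\prod_{i\le N}f(\sfc^i)\le\sum_{i,x}\big(1-\E_Qf_x(\sfc^i)\big)\le N|\cX|\delta.\qedhere
\]
\end{proof}

The messages constructed below begin with a header of $b\le\beta g$ bits. The all-ones header is reserved as an escape. The complete code first sends $X$ under a one-time pad of size $|\cX|$, as in \cite{seq}, and never reuses that pad. It then runs epochs with fresh randomness, applying Lemma~\ref{exact} to each.

At a failure, the encoder sends the escape. At a failure or at the end of round $N$, it also sends the last three blocks of the epoch (or all of them, if there are fewer). For this it applies Lemma~\ref{frl} to their joint law with $X$, conditioned on the outputs and the failure time, and uses a fixed-length field of $O(g)$ bits. After a failure, the rest of the epoch is sent file by file using Lemma~\ref{frl}, at $O(1)$ bits per file. An incomplete last epoch is treated in the same way.

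Each of these steps preserves independence from $X$, and each file is decoded within $3g\le D$ slots. By privacy we may compute the expected length under some $x\in\cX^*$. There \eqref{s2} bounds the expected total length of the regular messages in an epoch by $NgH+\beta g$. The redundancy is therefore
\begin{align}\label{red}
O(1/N+N\delta).
\end{align}

\emph{3) Announcements.} To \emph{announce} a variable with law $\pi$ in $b$ bits, give each value $z$ its own set of $\lfloor(2^b-1)\pi(z)\rfloor$ strings, none of them all ones. When the value is $z$, output each of its strings with probability $2^{-b}/\pi(z)$, and otherwise fail. Every assigned string then has probability $2^{-b}$. The failure probability is at most $2^{-b}+\sum_z\min\{\pi(z),2^{-b}\}$. In particular, for $x\notin\cX^*$ a whole block can be announced in $\lfloor(H-4\beta)g\rfloor$ bits, with failure probability at most $2^{-cg}$ by Hoeffding's inequality.

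\emph{4) Proof of (i) and (ii).} If $k<\infty$, take $\zeta$ and $Z_i$ from Lemma~\ref{coup} with $n=g$, $A=2\nu+1$ and $N=\lfloor g^{\nu-3\epsilon}\rfloor$. The bound in (c) is then $o(g)$. If $k=\infty$, take $Z_i=\imath_x(\bY_i)-gH$. Its law $\zeta$ is the same for all $x\in\cX^*$, and (a) and (b) hold. In both cases $\zeta$ has polynomially many atoms.

Let $b=\lfloor\beta g\rfloor$. The header of message $i$ announces $Z_i$, and we fail if $|Z_i|>\beta g$. The length of the message is fixed by
\[
\ell(\sfc^i)=\lfloor igH+Z_1+\dots+Z_i\rfloor .
\]
This format is prefix-free and depends on neither $x$ nor $W$. Let $Q(\sfc^i)=2^{-\ell(\sfc^i)}$ on transcripts of this format.

For $x\in\cX^*$, define a schedule as follows. After the header, $b$ further bits announce $\tau_{i-1}$ under its conditional law given $(Z^i,\tau^{i-2})$, where $\tau_0$ is a constant. The remaining bits are fair. The schedule also fails if \eqref{s2} would be violated. By (b),
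\[
\PP_x(z^i,\tau^{i-1})=\prod_{l\le i}\zeta(z_l)\,\PP_x(\tau_{l-1}|z^l,\tau^{l-2}).
\]
The announcement probabilities cancel these factors, so the schedule outputs $\sfc^i$ with probability at most $Q(\sfc^i)$. Lemma~\ref{mach} now gives an encoder with $Q_x\le Q$.

For $x\notin\cX^*$, draw $Z_i\sim\zeta$ independently. After the header, announce the whole block and fill the message with fair bits. Again $Q_x\le Q$.

If $k<\infty$, then $\delta\le g^{-A}+CN2^{-cg}$, so \eqref{red} is $O(g^{-\nu+3\epsilon})$. Since $\epsilon$ is arbitrary, (ii) follows. If $k=\infty$, then $\delta\le CN2^{-cg}$, and $N=\lfloor2^{cg/3}\rfloor$ gives (i).

\emph{5) Proof of (iii).} Let an epoch consist of $n^{\nu-1}$ long blocks of length $n=g\lfloor g^{1-5\epsilon}\rfloor$. It then has $N=n^\nu/g$ rounds. Apply Lemma~\ref{coup} to the long blocks, with $A=2\nu+1$. Let $b=\lceil C\log g\rceil$ for a large $C$ that does not depend on $\epsilon$.

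For $x\in\cX^*$, the header of message $i$ in the schedule announces $\tau_i$, and the remaining bits are fair. At the end of long block $j$, both parties therefore know $\xi_j$. They use $b$ fresh key bits to draw $Z_j$ from its conditional law given $(\xi^j,Z^{j-1})$. Its probabilities are rounded down to multiples of $2^{-b}$, and the remainder causes a failure in the next round. The lengths are fixed by
\[
\ell(\sfc^i)=\Big\lfloor igH+\sum_{j:\,jn\le(i-1)g}Z_j\Big\rfloor ,
\]
so the user knows each regular length in advance. Again we fail if \eqref{s2} would be violated. Since $n^{1/2+\epsilon}=o(g)$, property (c) and Hoeffding's inequality within the long blocks bound the probability of this by $2n^{-A}$. Apply Lemma~\ref{mach} for each value of the sampling bits.

For $x\notin\cX^*$, the key bits draw independent $Z_j\sim\zeta$ in the same way. The header is all zeros, the block is announced after it, and fair bits fill the message.

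Every header, including an escape, is encrypted with $b$ fresh key bits. The visible headers are thus uniform and independent of $X$ and the rest of the transcript, and we omit them when applying Step 2. Let $Q$ be the law of fair bit strings whose lengths are generated as above from i.i.d.\ $Z_j\sim\zeta$. Averaging $\hat\Pi\le\Pi$ over the sampling bits and using (b) gives $Q_x\le Q$ for $x\in\cX^*$. For the other $x$ this is immediate.

All the laws announced in headers or sampled from the key have polynomially many atoms. Hence $\delta\le3n^{-A}$ if $C$ is large enough. Then \eqref{red} is
\[
O(g/n^\nu)=O(g^{1-2\nu+5\nu\epsilon}).
\]
At most $2b$ key bits are used per round, which proves (iii).\hfill$\square$

\section*{Appendix B}
\subsection*{Proof of Lemma~\ref{coup}:}
If $k=2$, then $\nu=1$, and $Z_i=0$ suffices by Hoeffding's inequality. Let $k\ge3$. The self-information then has a common variance on $\cX^*$, which is positive since $k<\infty$. Rescale the $\xi_i$ to have variance $2$, and call their law $\mu$. Put
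\[
\eta=n^{1-k/2},\quad\lambda=\log n,\quad\theta=n^{-\epsilon/((k+1)2^{k-1})}.
\]
Fix $J\ge k$ with $\theta^J\le n^{-2A-1}$, and put $\Delta=\theta^{J+1}$. Constants may depend on $J$.

The plan is to draw a noisy observation $m_i$ of $\xi_i$, and to form $Z_i$ by adding $m_i$ to the unobserved part of $\xi_{i-1}$. We choose the observations so as to steer the conditional cumulants of the unobserved part.

\emph{1) Expansions.} Write $\E e^{s\xi_1}=q(s)e^{s^2}$. Let $q_0$ be the same function for one fixed element of $\cX^*$. The $j$th coefficient of $\ln q$ vanishes for $j\le2$ and is $O(n^{1-j/2})$ otherwise. Call a power series \emph{graded} if its constant term is $1$ and its $j$th coefficient is $O(\theta^j)$ for $j\le J$. Then $q$ and $q_0$ are graded. The $j$th coefficient of $q/q_0-1$ vanishes for $j<k$ and is $O(\eta\theta^{j-k})$ for $j\ge k$.

Let $\varphi_v$ be the centered normal density of variance $v$, and let $[p]$ be the truncation of $p$ to degree $J$. The signed density $\Phi_v(p)=[p](-\partial)\varphi_v$ has moment generating function $[p](s)e^{vs^2/2}$. For graded $p,\tilde p$, the following hold up to $O(\Delta)$ in $L^1$:
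\begin{equation}\label{calc}
\begin{aligned}
\Phi_1(p)*\Phi_1(\tilde p)&\approx\Phi_2(p\tilde p),\\
\Phi_1(p)(\cdot-a)&\approx\Phi_1(e^{as}p)\quad(|a|\le\theta).
\end{aligned}
\end{equation}
The first follows by multiplying the polynomials, and the second from Taylor's formula. The negative part of $\Phi_v(p)$ has mass $O(\Delta)$, because
\begin{align}\label{neg}
\max\{-y,0\}\le|y-1|^{J+1}.
\end{align}
Let $\zeta$ be the normalized positive part of $\Phi_2(q_0)$ on $[-\lambda,\lambda]$. It is within $O(\Delta)$ of $\Phi_2(q_0)$ and does not depend on $x$.

We need the classical Edgeworth expansion for smooth functions (see \cite{gh}). If $|\Psi^{(l)}(\xi)|\le C_l(1+|\xi|)^{C_l}$ for every $l\ge0$, then
\begin{align}\label{edge}
\int\Psi\,d\mu=\int\Psi\,\Phi_2(q)\,d\xi+O(\Delta).
\end{align}
To see this, cut $\Psi$ off smoothly at scale $\lambda$. By Hoeffding's inequality, this changes both sides by less than any power of $1/n$. The Fourier transform of the new function is $O(\lambda^{C_l}(1+|t|)^{-l})$ for every $l$. The function $q$ is analytic and bounded on $|s|\le n^{1/6}$. So the Fourier transforms of $\mu$ and $\Phi_2(q)$ differ by $O(n^{-(J+1)/6})$ for $|t|\le n^{1/6}/2$, and by $O(1)$ elsewhere. Fourier inversion gives \eqref{edge}.

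\emph{2) One step.} Define $\sigma_j$ and $\gamma_j=\sigma_j^2/\theta$ by
\[
\sigma_j=\eta\theta^{-k}\ \ (j\ge k-1),\qquad\sigma_j=\gamma_{j+1}\ \ (1\le j\le k-2).
\]
Both sequences are nondecreasing, $\gamma_j\le\sigma_j\le\theta$, and
\begin{align}\label{sig}
\sigma_1=\theta(\eta\theta^{-k-1})^{2^{k-2}}\le n^{\epsilon/2}n^{(1-\nu)/2}.
\end{align}
A \emph{state} is a polynomial $r=\sum_{j=2}^Jr_js^j$. It is \emph{admissible} if $|r_j|\le\theta^j$ for all $j$. For an admissible state put
\[
\pi_r=\Phi_1(q_0e^{-r}),\qquad d=-\sum_{j=2}^J\gamma_jr_js^j,
\]
and let $R(s)$ be the moment generating function of $\pi_r$. The signed density $\pi_r$ has mean zero. Thus $R'/R=s\,y(s)$, where the $l$th coefficient of $y-1$ is $O(\theta^{l+2})$. Since $s^2$ divides $q/q_0-1-d$, there is a unique $u=\sum_{j=1}^{J-1}u_js^j$ with
\begin{align}\label{ctrl}
1+d+uR'/R\equiv q/q_0\pmod{s^{J+1}}.
\end{align}
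Set $u_J=0$. Division by $sy$ and monotonicity of $\gamma_j$ give
\begin{align}\label{ub}
|u_j|\le C\theta^{j+1}\big(\gamma_{j+1}+\eta\theta^{-k}1_{\{j\ge k-1\}}\big)\le C\theta^{j+1}\sigma_j .
\end{align}

Consider the signed joint density
\[
F(m,\xi)=\pi_r(m)\,\Phi_1\big(e^r(1+d+mu)\big)(\xi-m).
\]
Its $m$-marginal is $\pi_r$. Its $\xi$-marginal has generating function
\[
e^{s^2/2}\big([e^r(1+d)]R+[e^ru]R'\big).
\]
This is $e^{s^2}$ times a polynomial. By \eqref{ctrl} the polynomial agrees with $q$ through degree $J$, and by \eqref{ub} its higher coefficients are $O(\Delta)$.

Write $\Phi_2(q)=(1-p)\varphi_2$, where the polynomial $p(\xi)$ has coefficients $O(\theta)$, and set
\[
\kappa(m|\xi)=\frac{F(m,\xi)}{\varphi_2(\xi)}\sum_{l=0}^Jp(\xi)^l .
\]
This is $\varphi_{1/2}(m-\xi/2)$ times a polynomial of bounded degree that differs from $1$ by coefficients $O(\theta)$. By the previous paragraph and \eqref{neg}, both $|\int\kappa\,dm-1|$ and the mass of the negative part are at most $C\Delta(1+|\xi|)^C$. Let $\hat\kappa(\cdot|\xi)$ be the normalized positive part, or $\varphi_1$ if that part vanishes. It is a probability kernel within $C\Delta(1+|\xi|)^C$ of $\kappa$ in $L^1$.

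Let $\xi\sim\mu$ and $m\sim\hat\kappa(\cdot|\xi)$. Suppose that $\psi(m,\xi)$ and each of its derivatives in $\xi$ are bounded by constants. Then
\begin{align}\label{main}
\E\psi(m,\xi)=\iint\psi F\,dm\,d\xi+O(\Delta).
\end{align}
Indeed, replace $\hat\kappa$ by $\kappa$, apply \eqref{edge} to $\Psi=\int\psi\kappa\,dm$, and use $\Phi_2(q)\kappa=F(1-p^{J+1})$. No smoothness in $m$ is needed. In particular, the law of $m$ is within $O(\Delta)$ of $\pi_r$ in total variation.

\emph{3) The process.} Start from $r=0$ and an independent standard normal $V_0$. At step $i$, draw $m_i\sim\hat\kappa(\cdot|\xi_i)$ for the current state, and put
\[
V_i=\xi_i-m_i-m_iu_1,\qquad Z_i=V_{i-1}+m_i .
\]
The next state is
\begin{align}\label{upd}
r^+=[r+\ln(1+d+m_iu)]-m_iu_1s .
\end{align}
Stop if $|m_i|>\lambda$ or if $r^+$ is not admissible. After stopping, draw the later $Z$'s independently from $\zeta$.

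We show that stopping is rare. Given the past, $|m_i|>\lambda$ has probability $O(\Delta)$, and $m_i1_{\{|m_i|\le\lambda\}}$ has mean $O(\lambda\Delta)$. When $|m_i|\le\lambda$, \eqref{ub} and \eqref{upd} give
\[
r_j^+=(1-\gamma_j)r_j+m_iu_j+O(\lambda^2\sigma_j^2\theta^j).
\]
Unroll this recursion, with no input after stopping. Since $\sigma_j^2/\gamma_j=\theta$, the error terms contribute $O(\lambda^2\theta^{j+1})$. The conditional means contribute $O(N\lambda\Delta\theta^j)$. Both are $o(\theta^j)$. What remains is a weighted sum of martingale differences whose squared bounds add up to
\[
O(\lambda^2\sigma_j^2\theta^{2j}/\gamma_j)=O(\lambda^2\theta^{2j+1}).
\]
By Azuma's inequality, its absolute value exceeds $\theta^j/2$ with probability at most $2e^{-c/(\lambda^2\theta)}$. A union bound over steps and coefficients shows that the process stops within $N$ steps with probability $O(N\Delta)$.

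Before stopping we have
\[
\sum_{l\le i}(Z_l-\xi_l)=V_0-V_i-\sum_{l\le i}m_lu_1^{(l)},
\]
where $u_1^{(l)}$ is the value of $u_1$ at step $l$. By the inequalities of Hoeffding and Azuma, outside an event of probability $O(N\Delta)$,
\begin{align}\label{dev}
\max_{i\le N}\Big|\sum_{l\le i}(Z_l-\xi_l)\Big|\le C\lambda^2(1+\sigma_1\sqrt N).
\end{align}

\emph{4) Independence.} Let $\mathcal G_i=\sigma(V_0,m^i,\bY^{i-1})$ for $i\ge1$, and let $\mathcal G_0$ be trivial. Then $Z^i$ is $\mathcal G_i$-measurable. We claim that the conditional law of $Z_{i+1}$ given $\mathcal G_i$ is within $O(\Delta)$ of $\zeta$ in expected total variation. For $i=0$ this follows from \eqref{calc}, and after stopping it is trivial.

For $i\ge1$, condition on $(V_0,m^{i-1},\bY^{i-1})$. Take any measurable $\chi(m,z)$ with $|\chi|\le1$ that vanishes for those $m$ at which step $i$ stops. Given also $(\xi_i,m_i)$, the law of $m_{i+1}$ is within $O(\Delta)$ of $\pi_{r^+}$, and $r^+$ depends on $m_i$ but not on $\xi_i$. Hence $\E\chi(m_i,Z_{i+1})=\E\psi(m_i,\xi_i)+O(\Delta)$, where
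\[
\psi(m,\xi)=\int\chi(m,z)\,\pi_{r^+}(z-\xi+m+mu_1)\,dz .
\]
This function has bounded derivatives in $\xi$, so \eqref{main} applies. Under $F$, given $m$, the variable $\xi-m-mu_1$ has signed density $\Phi_1(e^{r^+})$ up to $O(\Delta)$, by \eqref{calc} and \eqref{upd}. Its convolution with $\pi_{r^+}=\Phi_1(q_0e^{-r^+})$ is $\Phi_2(q_0)$ up to $O(\Delta)$. Therefore
\[
\E\chi(m_i,Z_{i+1})=\E\int\chi(m_i,z)\,\zeta(dz)+O(\Delta),
\]
uniformly in $\chi$. This proves the claim.

Now replace each $Z_{i+1}$ by a variable whose conditional law given $\mathcal G_i$ is exactly $\zeta$, using a conditional maximal coupling and fresh randomness. Adjoining this randomness to the later $\sigma$-fields does not affect the claim. The new sequence satisfies (a) and (b), and it differs from the old one with probability $O(N\Delta)=o(n^{-A})$.

Finally, undo the scaling and round each $Z_i$ to a multiple of $n^{-A}$. This changes the partial sums by at most $1$ and gives the stated support. Property (c) follows from \eqref{sig} and \eqref{dev}.\hfill$\square$

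\end{document}
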